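\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Fourier Thresholding Theorem for Model Selection in Multidimensional Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the theorem of X.~Liu and H.~Zhang that thresholding an empirical Fourier covariance matrix recovers the number $k$ of components of a multidimensional Gaussian mixture. The covariance matrix is the Gram matrix of an array of empirical averages. Working with that array removes the perturbation analysis of the covariance, and repeated differencing bounds the signal. The proof quotes only Hoeffding's inequality and basic properties of singular values. It also gives a stronger theorem: for the same estimator and sampling design, the sufficient sample size drops from order $\Delta^{-(8k-8)}$ to the optimal order $\Delta^{-(4k-4)}$, where $\Delta$ is the separation of the means.

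We also give short proofs of two companion results of the same paper, the minimax lower bound and the local $n^{-1/2}$ error bound for the means.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Gaussian mixtures; order estimation; empirical characteristic function; singular value thresholding; sample complexity.

\section{Introduction}
A Gaussian mixture model (GMM) describes a population as a weighted superposition of finitely many Gaussian subpopulations. Most fitting procedures take the number $k$ of components as an input, so this number must first be read from the data. When the components overlap, the cost of doing so is governed by the smallest distance $\Delta$ between two means.

Spectral methods treat $k$ as the rank of a matrix. Moment matrices were used in this way in \cite{lindsay,dg}. In super-resolution, \cite{pliu} counts point sources by thresholding the singular values of Hankel matrices taken along lines, and \cite{hll} extends such thresholding to general frequency sets. For GMMs on the real line, \cite{lz1} forms a Hankel matrix from the empirical characteristic function and shows that a sample size of order $\Delta^{-(4k-4)}$ is necessary and sufficient.

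In higher dimension, X.~Liu and H.~Zhang \cite{lz} threshold the spectrum of a covariance matrix of Fourier measurements taken along random lines. Their Theorem~2.9, which we take as the main theorem of that paper, guarantees exact recovery of $k$ from a sample of size of order $\Delta^{-(8k-8)}$. Their Theorem~2.1 gives a lower bound of order $\Delta^{-(4k-4)}$, and their Remark~2.10 leaves the gap open.

Gassiat and Naulet \cite{gn} have since attained the exponent $4k-4$ in every dimension, with a better dependence on $k$ and $d$ than ours and with no bound on the diameter of the means. They use a different estimator, based on a Toeplitz operator with a Gaussian design, and their analysis constructs multivariate interpolating polynomials of small norm. For the estimator of \cite{lz}, we know of no proof other than the original one. This paper gives a simpler one.

\subsection{Problem Setting}
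We observe independent samples
\begin{equation}\label{eq:model}
    x_1,\dots,x_n\sim\sum_{i=1}^k w_i\,\mathcal N(\mu_i,\Sigma)
\end{equation}
in $\R^d$. Here $k\ge2$, the means are distinct, the weights are positive with sum one, and $\Sigma$ is a known positive definite matrix. Put
\[
    \Delta=\min_{i\ne j}\norm{\mu_i-\mu_j}_2,\qquad
    R=\max_{i,j}\norm{\mu_i-\mu_j}_2,\qquad
    w_{\min}=\min_i w_i .
\]

\subsection{Our Contributions}
Our main result is Theorem~\ref{thm:main}, which gives every conclusion of \cite[Theorem~2.9]{lz} under a weaker condition on $n$. As in \cite{lz}, we compare a signal of rank $k$ with the sampling noise, using directions along which the means stay apart. The proof is simpler in three places.

\begin{enumerate}
\item \emph{No covariance matrix is analyzed.} The original proof bounds the error of the empirical covariance $\hat C$, which is quadratic in the measurements. It then bounds the signal through separate estimates for a steering matrix and for a weighted average of Gram matrices \cite[Propositions~2.5 and~2.7]{lz}. We write $\hat C=\hat Y\hat Y^*$ and use only $\hat Y$. Its entries are empirical averages, and one $k\times k$ block of its expectation carries enough signal. Perturbing a measurement matrix directly is the usual practice for Hankel and Toeplitz estimators \cite{lf,pliu,lz1,hll,gn}. Our observation is that it applies to the estimator of \cite{lz} unchanged, and that this alone removes the doubling of the exponent.

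\item \emph{No Vandermonde matrix is inverted.} The original proof quotes Gautschi's bound for the inverse \cite{gautschi}. We take $k-1$ differences of an exponential sum. This is Prony's annihilation device, familiar also from Tur\'an's method \cite{turan}, and it proves the case of Gautschi's bound that is needed.

\item \emph{No spherical density is computed.} That a random projection keeps points apart is a standard tool for mixtures \cite{kmv}. The proof of \cite[Lemma~2.6]{lz} treats $d=1$, $d=2$ and $d\ge3$ separately and uses an inequality for the Gamma function. Conditioning a Gaussian vector gives the same constant for all $d$ at once.
\end{enumerate}

Two companion results are included, and the main proof uses neither. Theorem~\ref{thm:lower} is the minimax lower bound. Its key divergence estimate is imported in \cite{lz} from \cite{lz1}, and it also follows from the Hermite expansion of Wu and Yang \cite[Lemma~9]{wy}. We keep the moment-matched pair of \cite{lz1} and the $\chi^2$ comparison of \cite{wy}, and replace the expansion by the Schwarz lemma. Theorem~\ref{thm:mean} is the local error bound for the means. We do not treat the ratio estimator, the gradient iteration or the dimension reduction of \cite{lz}.

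\subsection{Paper Organization and Notations}
Section~\ref{sec:selection} states the results on model selection, and Section~\ref{sec:mean} the result on the means. All proofs are in the Appendix. The whole proof of the main theorem is in Appendices~\ref{app:noise}--\ref{app:main}.

We write $\iota=\sqrt{-1}$, and $\norm{A}_2\le\norm{A}_F$ for the spectral and Frobenius norms. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, continued by zeros. The main proof uses the following textbook facts.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite{hoeffding}. An average of $n$ independent variables with values in $[-b,b]$ differs from its expectation by $a$ or more with probability at most $2e^{-na^2/(2b^2)}$.
\item \emph{Singular values} \cite[Chapter~3]{hj}. Weyl's inequality states that $|s_l(A)-s_l(B)|\le\norm{A-B}_2$. Passing to a submatrix does not increase $s_l$, and transposition preserves it. For $k\times k$ matrices, $s_k(AB)\ge s_k(A)s_k(B)$.
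\end{itemize}

\section{Model Selection and Sample Complexity}\label{sec:selection}
We begin with the lower bound, which fixes the target exponent. We then state one estimate for the noise and one for the signal, and deduce the thresholding theorem.

\subsection{A Minimax Lower Bound via the Schwarz Lemma}
In this subsection $\Sigma=I_d$. Fix the weights $w_1,\dots,w_k$ and a number $0<w_0\le w_{\min}$. Let $\mathcal P_\Delta$ consist of the $k$-component mixtures with separation at least $\Delta$ and weights at least $w_0$, and let $\mathcal Q$ consist of the $(k-1)$-component mixtures. The minimax risk over tests $\psi$ is
\[
    \mathcal R_n(\Delta)=\inf_\psi\Bigl[\,\sup_{Q\in\mathcal Q}\E_{Q^{\otimes n}}\psi
    +\sup_{P\in\mathcal P_\Delta}\E_{P^{\otimes n}}(1-\psi)\Bigr].
\]
We use the pair of mixtures from \cite{lz1,lz}. Let $a_i=-1+2(i-1)/(k-1)$ for $1\le i\le k$. Gaussian quadrature \cite[\S\S3.3--3.4]{szego} provides distinct nodes $b_1,\dots,b_{k-1}\in[-1,1]$ and weights $\pi_i>0$ such that
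\begin{equation}\label{eq:moments}
    \sum_{i=1}^k w_ia_i^j=\sum_{i=1}^{k-1}\pi_ib_i^j,\qquad j=0,1,\dots,2k-3 .
\end{equation}
For a unit vector $v$ and $r=(k-1)\Delta/2$, set
\[
    P_r=\sum_{i=1}^k w_i\,\mathcal N(ra_iv,I_d)\in\mathcal P_\Delta,\qquad
    Q_r=\sum_{i=1}^{k-1}\pi_i\,\mathcal N(rb_iv,I_d)\in\mathcal Q .
\]

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $c_k=8e^6\bigl((k-1)/2\bigr)^{4k-4}$. If $0<\Delta\le2/(k-1)$, then
\[
    \mathcal R_n(\Delta)\ \ge\ 1-\sqrt{\frac n2\,\KL(P_r\|Q_r)}\ \ge\ 1-\sqrt{\frac{c_k}{2}}\,\Delta^{2k-2}\sqrt n .
\]
In particular, for $\eta\in(0,1)$ the risk is at least $\eta$ if $n\le2(1-\eta)^2c_k^{-1}\Delta^{-(4k-4)}$.
\end{theorem}

This gives \cite[Theorem~2.1]{lz} with $\kappa_{k,w}=c_k$ and $\Delta_0=2/(k-1)$, neither of which depends on the weights.

\subsection{Fourier Measurements and the Measurement Matrix}\label{sec:fourier}
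The Fourier measurement at $t\in\R^d$ and its expectation under \eqref{eq:model} are
\[
    \hat y_n(t)=\frac1n\sum_{j=1}^n e^{t^{\mathrm T}\Sigma t/2}\,e^{\iota\ip{x_j}{t}},
    \qquad
    y(t)=\sum_{i=1}^k w_ie^{\iota\ip{\mu_i}{t}} .
\]
A \textbf{design} consists of frequency vectors $t_1,\dots,t_L$ and translation vectors $v_0,\dots,v_M$. Let $T_{\max}$ bound all the norms $\norm{t_l+v_m}_2$, and put
\[
    N=L(M+1),\qquad \kappa_\Sigma=\exp\bigl(T_{\max}^2\norm{\Sigma}_2\bigr).
\]
The \textbf{measurement matrix} and its expectation are the $L\times(M+1)$ matrices
\[
    \hat Y=\frac{1}{\sqrt{M+1}}\bigl[\hat y_n(t_l+v_m)\bigr]_{l,m},\qquad
    Y=\frac{1}{\sqrt{M+1}}\bigl[y(t_l+v_m)\bigr]_{l,m}.
\]
The empirical and latent Fourier covariance matrices of \cite{lz} are exactly $\hat C=\hat Y\hat Y^*$ and $C=YY^*$. Their singular values are therefore
\begin{equation}\label{eq:square}
    \hat\sigma_l=s_l(\hat Y)^2,\qquad \sigma_l=s_l(Y)^2 .
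\end{equation}
The matrix $Y$ has rank at most $k$, because
\begin{equation}\label{eq:factor}
    y(t_l+v_m)=\sum_{i=1}^k e^{\iota\ip{\mu_i}{t_l}}\,w_i\,e^{\iota\ip{\mu_i}{v_m}} .
\end{equation}

\begin{proposition}[Noise]\label{prop:noise}
For every fixed design and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
    \norm{\hat Y-Y}_2\le\xi_n:=2\sqrt{\frac{L\kappa_\Sigma\ln(4N/\delta)}{n}} .
\]
\end{proposition}

\subsection{Signal Strength Analysis}\label{sec:design}
The design of \cite[Theorem~2.9]{lz} is as follows. Fix $\delta\in(0,1)$, a step $0<\tau\le\pi/R$, and integers $S,M'\ge k-1$ and $J\ge\log_2(2/\delta)$. Draw directions $u_1,\dots,u_J,u'_1,\dots,u'_J$ uniformly from the unit sphere, independently of each other and of the data. The frequency vectors and translation vectors are, respectively,
\[
    s\tau u_j\quad(0\le s\le S,\ 1\le j\le J),\qquad
    m\tau u'_j\quad(0\le m\le M',\ 1\le j\le J).
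\]
They are listed with repetitions, so $L=J(S+1)$ and $M+1=J(M'+1)$. The value $T_{\max}=\tau(S+M')$ is always admissible. We abbreviate
\[
    \theta=\frac{\tau\Delta}{\pi k^2\sqrt d}.
\]

\begin{proposition}[Signal]\label{prop:signal}
With probability at least $1-\delta$ over the directions,
\[
    s_k(Y)\ge\frac{w_{\min}\,\theta^{2k-2}}{k\sqrt{M+1}} .
\]
\end{proposition}

\subsection{The Thresholding Algorithm and Its Guarantee}
For a threshold $\varepsilon>0$, the estimator of \cite{lz} is
\[
    \hat k=\max\{1\le l\le L-1:\hat\sigma_l\ge\varepsilon\}.
\]

\begin{theorem}[Exact recovery of the order]\label{thm:main}
Use the design of Section~\ref{sec:design}, and suppose that
\begin{equation}\label{eq:n}
    n\ge\frac{25\,L\,\kappa_\Sigma\ln(4N/\delta)}{\varepsilon}.
\end{equation}
Then, with probability at least $1-\delta$, we have $\hat\sigma_l<\varepsilon$ for all $l=k+1,\dots,L$. Suppose also that
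\begin{equation}\label{eq:eps}
    \varepsilon<\frac{w_{\min}^2}{2k^2J(M'+1)}\left(\frac{\tau\Delta}{\pi k^2\sqrt d}\right)^{4k-4}.
\end{equation}
Then, with probability at least $1-2\delta$, we have $\hat\sigma_k>\varepsilon>\hat\sigma_{k+1}$ and $\hat k=k$.
\end{theorem}

Theorem~2.9 of \cite{lz} is the same statement with \eqref{eq:n} replaced by the conditions $\varepsilon<1$ and $n>64L^2\kappa_\Sigma\ln(4N/\delta)/\varepsilon^2$. These conditions imply \eqref{eq:n}, so that theorem follows with its original constants.

\begin{remark}[Sample complexity]
Choose $\varepsilon$ to give equality in \eqref{eq:n}. This threshold involves neither $\Delta$ nor $w_{\min}$, and the design needs only upper bounds on $k$ and $R$. Condition \eqref{eq:eps} becomes
\[
    n>\frac{50\,k^2N\kappa_\Sigma\ln(4N/\delta)}{w_{\min}^2}\left(\frac{\pi k^2\sqrt d}{\tau\Delta}\right)^{4k-4}.
\]
With the other parameters fixed, the exponent of $\Delta$ matches Theorem~\ref{thm:lower}. Thus the estimator of \cite{lz} itself attains the optimal exponent. A threshold at the noise level is also used in \cite{gn}.
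\end{remark}

\section{Mean Estimation}\label{sec:mean}
Proposition~\ref{prop:noise} also controls the MUSIC objective of \cite{lz}. Fix any design with $\sigma_k>0$. Let $\Pi$ and $\hat\Pi$ be the orthogonal projectors onto the spans of the $k$ leading eigenvectors of $C$ and of $\hat C$. With $\mathbf a(\mu)=(e^{\iota\ip{\mu}{t_l}})_{l=1}^L$, the population and empirical objectives are
\[
    \mathcal J(\mu)=\norm{(I-\Pi)\mathbf a(\mu)}_2,\qquad
    \hat{\mathcal J}(\mu)=\norm{(I-\hat\Pi)\mathbf a(\mu)}_2 .
\]

\begin{theorem}[Local error bound]\label{thm:mean}
Let $\mu^*$ be one of the means. Let $\kappa,r_0>0$ be such that $\mathcal J(\mu)\ge\kappa\norm{\mu-\mu^*}_2$ on the closed ball $\overline B(\mu^*,r_0)$, and let $\hat\mu$ minimize $\hat{\mathcal J}$ on this ball. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:mean}
    \norm{\hat\mu-\mu^*}_2\le\frac{8L}{\kappa}\sqrt{\frac{\kappa_\Sigma\ln(4N/\delta)}{\sigma_k\,n}} .
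\end{equation}
In particular $\norm{\hat\mu-\mu^*}_2=O_p(n^{-1/2})$. If $n>64L^2\kappa_\Sigma\ln(4N/\delta)/(\kappa^2r_0^2\sigma_k)$, then on the same event $\hat\mu$ lies in the open ball and is a local minimizer of $\hat{\mathcal J}$ on $\R^d$.
\end{theorem}

\begin{remark}
Theorem~3.3 of \cite{lz} is stated in terms of the same constants $\kappa$ and $r_0$. Their existence for generic designs is a separate result \cite[Proposition~3.2]{lz}, which we do not reprove. The leading term of the error bound in that theorem is $4\sqrt{L/\sigma_k}$ times the bound \eqref{eq:mean}, and its sample size threshold is at least $256L/\sigma_k$ times ours. Since $\sigma_k\le\norm{Y}_F^2\le L$, Theorem~\ref{thm:mean} implies it.
\end{remark}

\appendix
\section{Proofs of Propositions and Theorems}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
The two error probabilities of a test between $P_r^{\otimes n}$ and $Q_r^{\otimes n}$ add up to at least $1-\mathrm{TV}(P_r^{\otimes n},Q_r^{\otimes n})$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\KL/2}$ and the additivity of $\KL$ over products \cite[Section~2.4]{tsybakov} give the first inequality. It remains to show that $\KL(P_r\|Q_r)\le8e^6r^{4k-4}=c_k\Delta^{4k-4}$ when $r\le1$.

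For $x\in\R$, put $h_x(z)=e^{xz-z^2/2}$ and $B(x)=e^{|x|+1/2}$, and consider the entire function
\[
    F_x(z)=\sum_{i=1}^k w_ih_x(a_iz)-\sum_{i=1}^{k-1}\pi_ih_x(b_iz).
\]
By \eqref{eq:moments}, its Taylor coefficients at $0$ of orders $0,\dots,2k-3$ vanish. Also $|F_x(z)|\le2B(x)$ for $|z|\le1$. The Schwarz lemma, that is, the maximum principle for $F_x(z)/z^{2k-2}$, gives
\[
    |F_x(r)|\le2B(x)\,r^{2k-2}.
\]
Let $p$ and $q$ be the densities of $P_r$ and $Q_r$ with respect to $\mathcal N(0,I_d)$. At a point whose coordinate along $v$ is $x$, we have $p-q=F_x(r)$ and $q=\sum_i\pi_ih_x(b_ir)\ge1/B(x)$. Take expectations under $\mathcal N(0,I_d)$, for which $x$ is standard normal. The bounds $\ln s\le s-1$ and $\E e^{3|x|}\le2e^{9/2}$ yield
\[
    \KL(P_r\|Q_r)\le\E\,\frac{(p-q)^2}{q}\le4r^{4k-4}\,\E B(x)^3\le8e^6r^{4k-4}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:noise}}\label{app:noise}
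\begin{proof}
At each of the $N$ points $t=t_l+v_m$, the measurement $\hat y_n(t)$ is an average of $n$ independent variables of modulus at most $\sqrt{\kappa_\Sigma}$. Hoeffding's inequality for the real and imaginary parts gives
\[
    \mathbb P\bigl(|\hat y_n(t)-y(t)|\ge\xi_n/\sqrt L\bigr)\le4e^{-n\xi_n^2/(4L\kappa_\Sigma)}=\delta/N .
\]
Outside these $N$ events, $\norm{\hat Y-Y}_2\le\norm{\hat Y-Y}_F\le\xi_n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:signal}}\label{app:signal}
\begin{proof}
Call a unit vector $u$ \emph{good} if $|\ip{\mu_i-\mu_j}{u}|\ge\Delta/(k^2\sqrt d)$ for all $i\ne j$.

\medskip\noindent
\textbf{Step 1 (At least half of the directions are good).}
Write a uniform direction as $u=g/\norm{g}_2$ with $g\sim\mathcal N(0,I_d)$. For a unit vector $e$, split $g=g_1e+g'$ with $g'\perp e$. The variable $g_1$ is independent of $g'$ and has density at most $1/2$, so
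\[
    \mathbb P\Bigl(|\ip{e}{u}|<\frac1{k^2\sqrt d}\Bigr)
    =\mathbb P\Bigl(|g_1|<\frac{\norm{g'}_2}{\sqrt{k^4d-1}}\Bigr)
    \le\frac{\E\norm{g'}_2}{\sqrt{k^4d-1}}
    \le\sqrt{\frac{d-1}{k^4d-1}}\le\frac1{k^2}.
\]
Apply this with $e$ parallel to each of the $\binom k2$ differences $\mu_i-\mu_j$. Then $u$ is good with probability at least $1/2$. Hence, with probability at least $1-2\cdot2^{-J}\ge1-\delta$, there is a good $u$ among the $u_j$ and a good $u'$ among the $u'_j$.

\medskip\noindent
\textbf{Step 2 (Differencing along a good direction).}
For a good $u$, put $z_i=e^{\iota\tau\ip{\mu_i}{u}}$ and $V_u=[z_i^s]_{0\le s<k,\,1\le i\le k}$. Since $\tau R\le\pi$ and $|\sin(\alpha/2)|\ge|\alpha|/\pi$ for $|\alpha|\le\pi$, we have $|z_i-z_j|/2\ge\theta$ for $i\ne j$.

For $c\in\C^k$, the vector $V_uc$ is the sequence $f(s)=\sum_lc_lz_l^s$, $0\le s<k$. Replacing $f(s)$ by
\[
    \tfrac12\bigl(f(s+1)-z_jf(s)\bigr)
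\]
shortens the sequence by one term, does not increase its largest modulus, and multiplies each $c_l$ by $(z_l-z_j)/2$. Choose $i$ with $|c_i|\ge\norm{c}_2/\sqrt k$, and make this replacement once for each $j\ne i$. What remains is the single number $c_i\prod_{j\ne i}\frac{z_i-z_j}{2}$. Therefore $\norm{V_uc}_2\ge\norm{V_uc}_\infty\ge\theta^{k-1}|c_i|$, and so $s_k(V_u)\ge\theta^{k-1}/\sqrt k$.

\medskip\noindent
\textbf{Step 3 (One block of $Y$).}
Keep the rows $s\tau u$ and the columns $m\tau u'$ of $Y$ with $0\le s,m<k$. By \eqref{eq:factor}, this block equals $V_u\diag(w_1,\dots,w_k)V_{u'}^{\mathrm T}/\sqrt{M+1}$. Hence
\[
    s_k(Y)\ge\frac{s_k(V_u)\,w_{\min}\,s_k(V_{u'})}{\sqrt{M+1}}\ge\frac{w_{\min}\,\theta^{2k-2}}{k\sqrt{M+1}}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Condition \eqref{eq:n} says that $\xi_n\le\frac25\sqrt\varepsilon$. Apply Proposition~\ref{prop:noise} conditionally on the design. By \eqref{eq:square} and Weyl's inequality, with probability at least $1-\delta$,
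\[
    \bigl|\sqrt{\hat\sigma_l}-s_l(Y)\bigr|\le\tfrac25\sqrt\varepsilon\qquad\text{for all }l .
\]
For $l>k$ we have $s_l(Y)=0$, and so $\hat\sigma_l<\varepsilon$.

Under \eqref{eq:eps}, Proposition~\ref{prop:signal} gives $s_k(Y)>\sqrt{2\varepsilon}$ with probability at least $1-\delta$. Both events occur with probability at least $1-2\delta$, and then $\sqrt{\hat\sigma_k}>(\sqrt2-\frac25)\sqrt\varepsilon>\sqrt\varepsilon$. Finally, $J\ge2$ gives $L\ge2k$, so $k\le L-1$ and $\hat k=k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}}
\begin{proof}
We use a subspace bound of Wedin's type \cite{wedin}, followed by the comparison of minima from \cite{lz}. Work on the event of Proposition~\ref{prop:noise}. Since $\norm{(I-\hat\Pi)\hat Y}_2=s_{k+1}(\hat Y)\le\xi_n$, we have $\norm{(I-\hat\Pi)Y}_2\le2\xi_n$. Moreover $\Pi=YY^+$, where the pseudoinverse $Y^+$ has norm $\sigma_k^{-1/2}$. Orthogonal projectors of equal rank satisfy $\norm{\Pi-\hat\Pi}_2=\norm{(I-\hat\Pi)\Pi}_2$ \cite[Section~2.5]{gvl}. As $\norm{\mathbf a(\mu)}_2=\sqrt L$, it follows that
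\[
    \sup_\mu|\hat{\mathcal J}(\mu)-\mathcal J(\mu)|\le\sqrt L\,\norm{\Pi-\hat\Pi}_2\le\beta:=2\xi_n\sqrt{L/\sigma_k}.
\]
By \eqref{eq:factor}, the range of $Y$ lies in the span of $\mathbf a(\mu_1),\dots,\mathbf a(\mu_k)$. It has dimension $k$, so it equals that span, and $\mathcal J(\mu^*)=0$. Therefore
\[
    \kappa\norm{\hat\mu-\mu^*}_2\le\mathcal J(\hat\mu)\le\hat{\mathcal J}(\hat\mu)+\beta\le\hat{\mathcal J}(\mu^*)+\beta\le2\beta,
\]
which is \eqref{eq:mean}. The stated condition on $n$ is equivalent to $2\beta/\kappa<r_0$, which places $\hat\mu$ in the open ball.
\end{proof}

\end{document}
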